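# Solving machines of finite depth: the plain iteration is optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** The output of a machine $f$ of depth $d$ can be obtained from $d$ evaluations of $f$. We show that in the worst case no algorithm does better. The factor $d$ is exactly sharp for memory traffic, and sharp up to an absolute constant for the number of operations. An explicit machine on $n$ units can be evaluated with $O(n\log^2 n)$ operations, and so can its backward pass, whereas its forward pass requires $\Omega(n^2)$. We also determine the memory traffic of recurrent networks: asymptotically, half of the weight matrix must be loaded at every step. The lower bounds concern exact computation over the reals and are unconditional. They hold for every transcendental analytic activation, against programs with arbitrary smooth instructions and free preprocessing of the weights.

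## 1 Introduction

Vertechi and Bergomi [19] describe a neural network by a single endofunction $f$ of the space of all its units. The forward pass is the *resolvent* $R_f=(\mathrm{id}-f)^{-1}$. They prove that, if $f$ has depth $d$, then $d$ rounds of the iteration $h\mapsto x+f(h)$ produce $R_f(x)$ exactly. They also observe that this iteration repeats work, and for layered architectures they give a schedule that visits each connection once [19, Fig. 1 and Alg. 1]. One may hope to strengthen their theorem accordingly, so that solving any machine of finite depth costs about as much as evaluating it.

The difficulty is that $f$ can be much cheaper than its layers taken one at a time. When we evaluate $f$, the arguments of all layers are known in advance. Layers that share weights can then be processed as a batch, by fast algebraic algorithms and with a single reading of the weights. In the resolvent, the arguments seem to become available only in sequence. To turn this impression into a lower bound, one must exclude every algorithm, including those that never compute the intermediate activations.

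**Aim.** We wish to determine how expensive the resolvent of a machine of finite depth can be, relative to the machine itself. The answer should not depend on a particular library of primitives, so we allow any smooth map as an instruction.

**Contributions.** Our main theorem concerns networks of $d$ layers with $N$ weights each, possibly shared. It states that a smooth map of fewer than $N$ arguments can advance the forward pass by at most two layers, whatever has been computed before. We deduce the following.

1. The factor $d$ of the plain iteration cannot be improved. The gap between evaluating and solving can be nearly quadratic, and the exponent $2$ is optimal.
2. The forward pass can be nearly quadratically more expensive than the backward pass.
3. Running a recurrent network of width $b$ for $d$ steps takes $\Theta(db^2)$ operations. With $M$ registers, where $4b<M=o(b^2)$, it takes $(1/2+o(1))\,db^2$ loads as $b,d\to\infty$.

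**Structure.** Section 2 develops the lower bound. Section 2.1 defines the costs and the machines, and Section 2.2 introduces a measure of progress for arbitrary programs. Section 2.3 proves a criterion for algebraic independence, which Section 2.4 uses to bound that progress. Section 3 gives the matching constructions.

## 2 Programs

We attach to each stage of a computation a field of functions. It contains everything that can be derived from the values computed so far by algebraic operations and differentiation. The activations of a network must enter these fields in order, even if the program never computes them. We will show that passing from one layer to the next forces the program to read as many old values as there are weights. Appendix A collects the facts about derivations that we need.

For one layer, this is the classical count of parameters for evaluation with preprocessing [5, Ch. 5]. Our task is to make the count add up over layers with the *same* weights. Lower bounds for dynamic algebraic problems [6] have the order of the requests imposed from outside. The memory bounds of Hong and Kung [9], whose device of cutting a program into segments we borrow, apply to a fixed computation graph. Here neither the order nor the graph is given.

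Superpositions of arbitrary analytic functions have been studied in connection with Hilbert's thirteenth problem [4, 14], and Abelson [1] bounded smooth communication by ranks of derivatives. Recent work on neural architectures gives conditional limits on the parallel time of recurrent networks [13], and hardness results for transformers and matrix multiplication in extended arithmetic models [20]. For Boolean circuits, Hiltgen [8] constructed permutations almost twice as hard to invert as to evaluate. We know of no earlier polynomial gap between a triangular smooth map and its inverse, nor of a tight memory bound for recurrent networks that covers all smooth programs.

### 2.1 Cost

Let $X=\mathbb R^n$. Following [19], an endofunction $f$ has *depth at most $d$* if there are subspaces $V_0\supseteq\dots\supseteq V_d=0$ such that $f$ takes values in $V_0$ and, for $i\ge1$, the class of $f(x)$ modulo $V_i$ depends only on the class of $x$ modulo $V_{i-1}$. Repeated subspaces can be dropped, so a finite depth is at most $n$. We consider families $f(p,x)$, with $p$ in a finite-dimensional parameter space $P$. Throughout, *smooth* means $C^\infty$.

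**Definition 1.** A *program* for a map $F(p,x)$ starts from *initial values*: the coordinates of $x$ and any finite list of smooth functions of $p$. It then runs a fixed finite sequence of instructions. An instruction of *arity* $q$ applies a smooth map to $q$ available values, and the finitely many components of the result become available. At the end, all components of $F(p,x)$ must be available. We use two costs.

- $C(F)$ is the least number of instructions, when each has arity at most two and a single result.
- $L_M(F)$ is the least number of *loads* for a program with $M$ registers and an unlimited slow memory. Initial values and final results reside in slow memory, and the registers start at zero. A load copies one value into a register. Storing a register is free, and so is replacing the contents of the registers by any smooth function of them.

Our lower bounds only use that the program is smooth and correct near one point. They therefore extend to programs of bounded length with comparisons, maxima or ReLU instructions. Indeed, one can shrink the domain, test by test, to an open set on which each tested value has constant sign or vanishes identically.

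**Proposition 1.** *If $f(p,\cdot)$ has depth at most $d$ for all $p$, and $M\geq2$, then*
$$C(R_f)\le d\,(C(f)+n)\qquad\text{and}\qquad L_M(R_f)\le d\,(L_M(f)+2n).$$
*In particular, $C(R_f)\le (C(f)+n)^2$.*

*Proof.* By [19, Prop. 4 and Thm. 1], the sequence $h_0=x$, $h_i=x+f(p,h_{i-1})$ satisfies $h_d=R_f(p,x)$. Each step takes one evaluation of $f$ and $n$ additions. For the last claim, take $d\le n$. ∎

#### Examples

Fix a real analytic function $\sigma\colon\mathbb R\to\mathbb R$ that is *transcendental*: no nonzero polynomial vanishes on its graph. This covers tanh, the logistic function, softplus, SiLU and GELU. Each of these approaches a constant at $-\infty$ faster than any power, which no nonconstant algebraic function does. We apply $\sigma$ to vectors componentwise.

**Definition 2.** Let $d\ge1$, $m\ge b\ge1$ and $N=bm$. Let $\varphi\colon\mathbb R^b\to\mathbb R^m$ have distinct nonconstant monomials as components, the first $b$ being the coordinates. Let $A_1,\dots,A_d\colon P\to\mathbb R^{b\times m}$ be surjective linear maps. The associated *chain machine* on $X=(\mathbb R^b)^{d+1}$ is
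$$f(p,y)=\bigl(0,\;A_1(p)\varphi(\sigma(y_0)),\;\dots,\;A_d(p)\varphi(\sigma(y_{d-1}))\bigr).$$

Its resolvent $y=R_f(p,x)$ is given by
$$y_0=x_0,\qquad z_i=\sigma(y_i),\qquad y_{i+1}=x_{i+1}+A_{i+1}\varphi(z_i).\tag{1}$$
A chain machine is sequential, so its depth is at most $d$. The Jacobian determinant of each layer is a nonzero analytic function, as one sees by taking $A_i=(I\;\;0)$. Hence $(\partial f/\partial y)^d$ is generically nonzero, and the depth is exactly $d$ for generic $p$.

Two cases, both with $A_i(p)=p$ for all $i$, will be important.

- The *recurrent machine* has $m=b$, so that $y_{i+1}=x_{i+1}+p\,\sigma(y_i)$.
- The *scalar machine* has $b=1$ and $y_{i+1}=x_{i+1}+\pi_p(\sigma(y_i))$, where $\pi_p(z)=p_1z+\dots+p_mz^m$.

### 2.2 Level

Fix a chain machine and a point $\omega\in P\times X$. Let $\mathcal O$ be the ring of formal power series at $\omega$, with complex coefficients, and let $\mathbb F$ be its field of fractions. We replace every smooth function by its Taylor series, which respects composition and differentiation. For a tuple $w\in\mathcal O^q$, put
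$$\mathcal O(w)=\{\,G(w-w(\omega)) : G\in\mathbb C[[T_1,\dots,T_q]]\,\}.$$
This ring contains the results of every instruction with arguments $w$.

A *vector field over* a subfield $K\subseteq\mathbb F$ is a $K$-linear combination of the partial derivatives in $(p,x)$. It acts as a derivation of $\mathbb F$. By the chain rule, a vector field that kills $w$ kills all of $\mathcal O(w)$.

**Definition 3.** A subfield $K\subseteq\mathbb F$ is *admissible* if it contains $\mathcal O(p)$ and the coordinates of $x$, is stable under partial derivatives, and contains every element of $\mathbb F$ algebraic over it. Its *level* $\ell(K)$ is the least $i$ such that $z_i\notin K^b$, or $d+1$ if there is none. For a tuple $w$ in $K\cap\mathcal O$, we write $K\{w\}$ for the algebraic closure of $K(\mathcal O(w))$ within $\mathbb F$.

By the chain rule and Appendix A, the field $K\{w\}$ is again admissible. By (1), if $\ell(K)=i\le d$, then $y_i\in K^b$.

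We will need a supply of vector fields. Let $i<d$. Since $y_i-x_i$ depends only on $p,x_0,\dots,x_{i-1}$, and $A_{i+1}$ is surjective, the $N+2b$ components of $(y_i,x_{i+1},A_{i+1})$ have linearly independent differentials. If $K$ is admissible and $y_i\in K^b$, their Jacobian matrix has entries in $K$. Consequently, the linear map
$$\{\text{vector fields over }K\text{ that kill }y_i\}\longrightarrow K^{b\times(m+1)},\qquad \partial\mapsto(\partial x_{i+1},\partial A_{i+1})\tag{2}$$
is surjective. Every such vector field kills $z_i$, so it satisfies
$$\partial y_{i+1}=\partial x_{i+1}+(\partial A_{i+1})\,\varphi(z_i).\tag{3}$$

### 2.3 Independence

Let $K$ be admissible, let $w$ be a tuple in $K\cap\mathcal O$, and put $E=K\{w\}$. Let $\mathcal D$ be the space of vector fields over $K$ that kill $w$. Choose a transcendence basis $B\subseteq\mathcal O(w)$ of $E$ over $K$. Any subset of $\mathcal O(w)$ that is algebraically independent over $K$ extends to such a basis.

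Given $c\in B$, put $K'=K(B\setminus\{c\})$. Let $\delta$ be the derivation of $E$ that kills $K'$ and has $\delta c=1$. It is not a vector field: it varies the newly computed quantity $c$ while keeping all old ones fixed.

Each $\partial\in\mathcal D$ preserves $K$ and kills $B$, so it preserves $K'$. The bracket $[\partial,\delta]$ therefore vanishes on $K'(c)$, and hence on its algebraic extension $E$:
$$\partial\delta=\delta\partial\quad\text{on }E,\text{ for all }\partial\in\mathcal D.\tag{4}$$

The next proposition is the main tool. Its proof is an infinitesimal variant of the principle of separate algebraicity: a function that is algebraic along enough families of algebraic curves is algebraic [17]. It takes the role that Ax's theorem [2] would have for the exponential function.

**Proposition 2.** *In this setting, let $v=(v_1,\dots,v_r)$ be a tuple in $E\cap\mathcal O$ with real constant terms. Suppose there are $\partial_1,\dots,\partial_{2r}\in\mathcal D$ such that the $2r\times2r$ matrix with rows $(\partial_jv,\ \partial_j\delta v)$ is invertible. Then $\sigma(v_1),\dots,\sigma(v_r)$ are algebraically independent over $E$.*

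*Proof.* Let $\mathcal L$ be the space of vector fields over $E$ that kill $w$. It is closed under brackets. Its defining linear equations have coefficients in $K$, so it is the $E$-span of $\mathcal D$. By (4), $[\delta,\mathcal L]\subseteq\mathcal L$ as derivations of $E$. Define
$$\mathcal V=\{\xi\in\mathcal L:\xi v=0\},\qquad H=\{h\in E:\xi h=0\text{ for all }\xi\in\mathcal V\}.$$

*Step 1: derivations of $H$.* Put $t_l=\delta v_l$ for $1\le l\le r$. By the hypothesis, there are $D_1,\dots,D_r\in\mathcal L$ and $\xi_1,\dots,\xi_r\in\mathcal V$ such that $(D_jv_l)$ and $(\xi_jt_l)$ are identity matrices. Set
$$v_0=c,\qquad t_0=1,\qquad D_0=\delta-\sum_{l=1}^r t_lD_l .$$
Since $\mathcal L$ kills $c$, the elements $v_0,\dots,v_r$ lie in $H$, and $(D_jv_l)_{0\le j,l\le r}$ is the identity matrix.

For $\xi\in\mathcal V$ and $0\le j,l\le r$, the brackets $[\xi,D_j]$ and $[D_j,D_l]$ belong to $\mathcal L$ and kill $v$. They thus belong to $\mathcal V$. It follows that $D_0,\dots,D_r$ restrict to commuting derivations of $H$. Let $k\subseteq H$ be their common kernel.

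The elements $v_0,\dots,v_r$ are algebraically independent over $k$, as one sees by applying the $D_j$ to a relation of least degree. In the same way, the $\xi_j$ show that $t_1,\dots,t_r$ are algebraically independent over $H$.

*Step 2: $H$ is algebraic over $k(v_0,\dots,v_r)$.* Suppose that $h\in H$ is transcendental over this field. Let $\mathbf h\in H^\nu$ list the monomials of degree at most $e$ in $v_0,\dots,v_r,h$. Its $\nu=\binom{e+r+2}{r+2}$ entries are linearly independent over $k$.

The field $E$ has transcendence degree one over $K'$, so the same entries span a $K'$-space of dimension $\rho=O(e)$. Write $\mathbf h=\sum_{i=1}^{\rho}g_i\mathbf a_i$, with $g_i\in E$ and $\mathbf a_i\in(K')^\nu$. As $\delta$ kills the $\mathbf a_i$, all the vectors $\delta^j\mathbf h$ lie in their $E$-span. Hence there is $j$, with $1\le j\le\rho$, such that
$$\delta^j\mathbf h\in\operatorname{span}_E\{\mathbf h,\delta\mathbf h,\dots,\delta^{j-1}\mathbf h\}.\tag{5}$$
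From $\delta=\sum_{l=0}^rt_lD_l$, induction on $i$ gives
$$\delta^i\mathbf h-\sum_{|\alpha|=i}\binom{i}{\alpha}t^\alpha D^\alpha\mathbf h\ \in\ \operatorname{span}_E\{D^\beta\mathbf h:|\beta|<i\},\tag{6}$$
where $\alpha,\beta\in\mathbb N^{r+1}$. Let $U\subseteq H^\nu$ be the $H$-span of the vectors $D^\beta\mathbf h$ with $|\beta|<j$. If a linear form $\lambda$ with coefficients in $H$ vanishes on $U$, then (5) and (6) give
$$\sum_{|\alpha|=j}\binom j\alpha t^\alpha\,\lambda(D^\alpha\mathbf h)=0 .$$
The $t^\alpha$ in this sum are distinct monomials in $t_1,\dots,t_r$, and their coefficients lie in $H$. By Step 1, all the coefficients vanish. Thus $D^\alpha\mathbf h\in U$ whenever $|\alpha|=j$, so $U$ is stable under $D_0,\dots,D_r$.

By Proposition 6, $U$ has a basis in $k^\nu$. If $U$ were a proper subspace, a nonzero linear form over $k$ would vanish on it, and in particular on $\mathbf h$. This is impossible, so
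$$\binom{e+r+2}{r+2}=\dim_HU\le j^{r+1}\le\rho^{r+1}=O(e^{r+1}).$$
For large $e$ we have a contradiction.

*Step 3: conclusion.* Suppose that $\sigma(v_1),\dots,\sigma(v_r)$ are algebraically dependent over $E$. Then some finite list of monomials in them has a nonzero space of linear relations over $E$. The monomials are killed by $\mathcal V$, so this space is stable under $\mathcal V$. By Proposition 6, it contains a nonzero relation over $H$.

By Step 2, the $\sigma(v_l)$ are then algebraically dependent over $k(c,v_1,\dots,v_r)$. So the $2r$ elements $v_l,\sigma(v_l)$, with $1\le l\le r$, are algebraically dependent over $k(c)$. This field is killed by $D_1,\dots,D_r$, which contradicts Proposition 7. ∎

### 2.4 Sequentiality

We apply Proposition 2 twice. The first application shows that, as long as one activation of a layer is missing, nothing is known about the activations of the next layer.

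**Proposition 3.** *Let $K$ be admissible, with $\ell(K)=i<d$. Then the components of $z_{i+1}$ are algebraically independent over $K\{y_i\}$.*

*Proof.* Take $w=y_i$. Some component $c=z_{i,j}\in\mathcal O(w)$ is not in $K$, and is therefore transcendental over $K$. Extend it to a basis $B$, and let $v=y_{i+1}$, whose components lie in $K\{w\}$.

Let $\mathbf e_1,\dots,\mathbf e_b$ be the standard basis vectors. As $c$ is a component of $\varphi(z_i)$, (2) and (3) provide $\partial_l,\partial_l'\in\mathcal D$ with $\partial_lv=\mathbf e_l$ and $\partial'_lv=c\,\mathbf e_l$. By (4), $\partial_l\delta v=0$ and $\partial_l'\delta v=\mathbf e_l$. The matrix of Proposition 2 is thus $\left(\begin{smallmatrix}I&0\\cI&I\end{smallmatrix}\right)$, which is invertible. ∎

The second application is where the number of weights enters.

**Proposition 4.** *Let $K$ be admissible and $i<d$. Suppose that $y_i\in K^b$ and that the components of $z_i$ are algebraically independent over $K$. If $w$ is a tuple of fewer than $N$ elements of $K\cap\mathcal O$, then $z_{i+1}\notin K\{w\}^b$.*

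*Proof.* We use Section 2.3 with the tuple $(w,y_i)$, so that $E\supseteq K\{w\}$. The space $\mathcal D$ has codimension at most $N-1$ in the domain of (2). Its image in $K^{b\times(m+1)}$ therefore has dimension at least
$$b(m+1)-(N-1)=b+1.$$
Hence the projection of this image to some row $l$ has dimension at least two.

Put $v=y_{i+1,l}\in E$. The monomials $1,\varphi_1,\dots,\varphi_m$ are distinct. So by (3) there are $\partial_1,\partial_2\in\mathcal D$ and linearly independent polynomials $Q_1,Q_2\in K[Z_1,\dots,Z_b]$ such that
$$\partial_1v=Q_1(z_i),\qquad\partial_2v=Q_2(z_i).$$
The ratio $Q_2/Q_1$ is not in $K$, so for some $j$ the polynomial
$$\Delta=Q_1\frac{\partial Q_2}{\partial Z_j}-Q_2\frac{\partial Q_1}{\partial Z_j}$$
is nonzero. Choose $B$ containing all components of $z_i$, and take $c=z_{i,j}$. By (4), the matrix of Proposition 2, with $r=1$, has determinant $\Delta(z_i)$. This is nonzero by the independence of $z_i$. Therefore $\sigma(v)=z_{i+1,l}$ is not in $E$. ∎

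From now on, let
$$\kappa=d\ \text{ if }b=1,\qquad\qquad\kappa=\lceil d/2\rceil\ \text{ if }b>1.$$

**Theorem 1.** *Consider a program that computes $z_d$ for a chain machine, near some point, using arithmetic operations and smooth instructions of arity less than $N$. It contains at least $\kappa+1$ such instructions, however many arithmetic operations it uses.*

*Proof.* Let $w^1,\dots,w^s$ be the argument tuples of the instructions, in order. Let $K_0$ be the algebraic closure within $\mathbb F$ of the field generated by $\mathcal O(p)$ and $x$, and let $K_\tau=K_{\tau-1}\{w^\tau\}$. By induction, $K_\tau$ is admissible and contains every value available before instruction $\tau+1$. In particular, $z_d\in K_s^b$.

We first show that $\ell(K_s)=d+1$. By Proposition 3, an admissible field $K$ of level $i<d$ is contained in one of level exactly $i+1$, namely $K\{y_i\}$. If $\ell(K_s)\le d$, then $K_s$ is therefore contained in a field of level $d$. This contradicts $z_d\in K_s^b$.

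By Proposition 7, applied to $v=x_0$ and the partial derivatives in $x_0$, the components of $z_0$ are algebraically independent over $K_0$. Hence $\ell(K_0)=0$, so $s\geq1$, and Proposition 4 gives $\ell(K_1)\le1$.

Now let $\ell(K_{\tau-1})=i$. We claim that $\ell(K_\tau)\le i+2$. This is trivial if $i\ge d-1$. Otherwise, the field $F=K_{\tau-1}\{y_i\}$ contains $y_{i+1}$, and the components of $z_{i+1}$ are algebraically independent over it by Proposition 3. By Proposition 4, some component of $z_{i+2}$ lies outside $F\{w^\tau\}$, which contains $K_\tau$. This proves the claim. Hence $d+1\le2s-1$, that is, $s\ge\lceil d/2\rceil+1$.

If $b=1$ and $i<d$, then $z_i\notin K_{\tau-1}$ already means that $z_i$ is transcendental over $K_{\tau-1}$. Proposition 4 applies directly and gives $\ell(K_\tau)\le i+1$. Hence $s\ge d+1$. ∎

**Theorem 2.** *Every chain machine satisfies*
$$C(R_f)\ge\kappa\left\lfloor\frac{N-1}2\right\rfloor\qquad\text{and}\qquad L_M(R_f)\ge\kappa\,(N-M-1).$$
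*Both bounds hold for programs that compute only $y_d$, and only near one point.*

*Proof.* Suppose that a program violates the first bound. Cut it into at most $\kappa$ consecutive segments of at most $\lfloor(N-1)/2\rfloor$ instructions. Each segment reads fewer than $N$ earlier values, so it is a single instruction of arity less than $N$.

Suppose instead that a program violates the second bound. Cut it into at most $\kappa$ segments with at most $N-M-1$ loads each. Everything computed in a segment is a smooth function of the $M$ register contents at its start and of at most $N-M-1$ values then in slow memory. Again, each segment is an instruction of arity less than $N$.

In both cases, every component of $y_d$ is a result of some segment, since it is not an initial value. Add its image under $\sigma$ to the results of that segment. We obtain a program for $z_d$ with at most $\kappa$ instructions, contrary to Theorem 1. ∎

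**Remark 1.** The bounds persist when $x_1=\dots=x_d$ is a common variable bias. Indeed, (2) remains surjective because $\det(\partial y_i/\partial x_0)\neq0$ in $\mathbb F$. For the recurrent and scalar machines, $z_d$ is then a function of just $N+2b$ variables. Thus one instruction of arity $N+2b$ suffices, whereas arity $N-1$ requires more than $d/2$ instructions. This also shows that some regularity is necessary. By Kolmogorov's theorem [11], a continuous function on a $q$-dimensional cube can be built from $O(q^2)$ additions and continuous unary functions, which gives a cost independent of $d$.

**Remark 2.** Finite regularity is enough. For each chain machine and point $\omega$, there is $k$ such that the bound on $C$ holds for $C^k$ programs, even if they only match $y_d$ to order $k$ at $\omega$.

Suppose not. There are finitely many wiring patterns below the bound, so one of them works for every $k$. Subtract from each value its constant term, and regard the Taylor coefficients of the instructions and of the preprocessing as unknowns. Matching $y_d$ is then a countable system of polynomial equations, all of whose finite subsystems are solvable. Such a system has a complex solution, because a proper ideal of polynomials in countably many variables over $\mathbb C$ has a zero [12]. The solution is a program made of formal power series, and our proofs exclude these too.

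## 3 Architectures and performance

We now compare Theorem 2 with upper bounds. These use only arithmetic, $\sigma$, and, in the backward pass, $\sigma'$.

#### Shared weights

The following theorem shows that all three estimates of Proposition 1 are essentially optimal.

**Theorem 3.**

1. *For all $d\geq1$, $M\ge2d+1$ and $\varepsilon>0$, some machine of depth $d$ satisfies*
$$L_M(R_f)\ge(d-\varepsilon)\,(L_M(f)+2n).$$
2. *For all $d\geq1$, some machine of depth $d$ satisfies*
$$C(R_f)\ge\tfrac d{17}\,(C(f)+n).$$
3. *The scalar machine with $m=d=n-1$ satisfies $C(f)=O(n\log^2n)$ and $C(R_f)=\Theta(n^2)$.*

*Proof.* (1) Take the scalar machine. To evaluate $f$, load $y_0,\dots,y_{d-1}$ and apply $\sigma$. Keep $d$ accumulators, and pass the $m$ coefficients through one further register, running Horner's rule at all $d$ points together. Thus $L_M(f)+2n\le m+3d+2$. Theorem 2 gives $L_M(R_f)\ge d(m-M-1)$, and it suffices to take $m$ large.

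(2) We use an aggregation identity in the style of Pan [15]. Let $m=b$ be a multiple of $d^d$. Arrange $b^2$ parameters into blocks $p_\iota$ of size $(b/d^{d-1})\times(b/d)$, indexed by the grid $\iota\in\{1,\dots,d\}^d$. The block rows of $A_k(p)$ are indexed by the lines $\Lambda$ of the grid parallel to the $k$-th axis. For $\iota\in\Lambda$, we place $p_\iota$ in block row $\Lambda$ and block column $\iota_k$. Each $A_k$ is a linear isomorphism onto $\mathbb R^{b\times b}$.

Split $\zeta^k=\sigma(y_{k-1})$ into blocks $\zeta^k_1,\dots,\zeta^k_d$. The block $\Lambda$ of $A_k\zeta^k$ is
$$\sum_{\iota\in\Lambda}p_\iota\zeta^k_{\iota_k}=\sum_{\iota\in\Lambda}p_\iota\Bigl(\sum_{j=1}^d\zeta^j_{\iota_j}\Bigr)-\Bigl(\sum_{\iota\in\Lambda}p_\iota\Bigr)\Bigl(\sum_{j\ne k}\zeta^j_{\Lambda_j}\Bigr),$$
where $\Lambda_j$ is the common $j$-th coordinate of the points of $\Lambda$.

The products in the first term do not depend on $k$, so there are $d^d$ of them in total. The second term contributes one product per line, hence another $d^d$, and its matrices come from preprocessing. Each product costs at most $2b^2/d^d$ operations. For fixed $d$ all remaining work is $O(b)$, so $C(f)+n\le4b^2+O(b)$. Theorem 2 gives $C(R_f)\ge d(b^2-2)/4$, and it suffices to take $b$ large.

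(3) A polynomial of degree at most $d$ can be evaluated at $d$ real points with $O(d\log^2d)$ additions and multiplications, by fast multipoint evaluation [7, Ch. 10]. This bounds $C(f)$. Theorem 2 gives $C(R_f)\ge d\lfloor(d-1)/2\rfloor$, and applying Horner's rule layer by layer gives $C(R_f)=O(d^2)$. ∎

The third example uses no preprocessing. Thus $(p,y)\mapsto(p,y-f(p,y))$ is an explicit analytic diffeomorphism of $\mathbb R^{2d+1}$ with nearly linear cost, whose inverse has quadratic cost.

#### Backward pass

In the implementation of [19], the forward and backward passes have comparable running times. For optimal programs they can be far apart. As in [19], the backward pass receives the parameters $p$, the result $y$ of the forward pass, and a cotangent vector $u$. It returns
$$\lambda=R_{(\partial f/\partial y)^*}\,u\qquad\text{and}\qquad(\partial f/\partial p)^*\lambda .$$

**Proposition 5.** *For the machine of Theorem 3(3), the backward pass takes $O(n\log^2n)$ operations.*

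*Proof.* Compute all the values $\pi_p'(z_i)$ by multipoint evaluation. The recursion
$$\lambda_d=u_d,\qquad\lambda_i=u_i+\sigma'(y_i)\,\pi'_p(z_i)\,\lambda_{i+1}$$
then takes $O(d)$ operations. The second output is the gradient in $p$ of $\sum_{i<d}\lambda_{i+1}\pi_p(z_i)$, with $\lambda$ and $z$ held fixed. This polynomial has an arithmetic circuit of size $O(d\log^2d)$. By the Baur–Strassen theorem [3], its gradient has a circuit larger by at most a constant factor. ∎

#### Recurrent architectures

**Memory traffic.** The factor $1/2$ in $\kappa$ reflects a real saving. Park et al. [16] showed that one reading of a recurrent weight can serve two adjacent time steps; see also Tewari et al. [18]. The upper bound below uses their idea. The lower bound shows that no smooth program saves more.

**Theorem 4.** *For $b\geq2$ and $M\ge4b+1$, the recurrent machine satisfies $C(R_f)=\Theta(db^2)$ and*
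$$\Bigl\lceil\frac d2\Bigr\rceil\,(b^2-M-1)\ \le\ L_M(R_f)\ \le\ \frac{d+1}2\,(b^2+3b).$$

*Proof.* The lower bounds follow from Theorem 2, and (1) gives $C(R_f)=O(db^2)$.

Let $p^+$ and $p^-$ be the strictly upper and strictly lower triangular parts of $p$. Suppose that the registers hold $z_{i-1}$ and $p^+z_{i-1}$. For $l=1,\dots,b$, load $x_{i,l}$ and $p_{l1},\dots,p_{ll}$, one at a time. Use them to accumulate both
$$y_{i,l}=x_{i,l}+(p^+z_{i-1})_l+\sum_{j\le l}p_{lj}z_{i-1,j}\qquad\text{and}\qquad(p^-z_i)_l=\sum_{j<l}p_{lj}z_{i,j}.$$
Then store $y_{i,l}$ and compute $z_{i,l}$. The second sum involves only components of $z_i$ that are already known.

After $b(b+3)/2$ loads, the registers hold $z_i$ and $p^-z_i$. The next step is symmetric, with the rows in decreasing order. Four vectors and one further register suffice, and the initial computation of $z_0$ and $p^+z_0$ takes $b(b+1)/2$ loads. ∎

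For odd $d$ and $M=o(b^2)$, the two bounds on $L_M$ agree up to a factor $1+o(1)$ as $b\to\infty$.

**The role of the activation.** The assumption on $\sigma$ cannot simply be removed. Let $\sigma$ be the identity and $d=b$. Starting from $y=x$, the resolvent is obtained by the simultaneous updates $y_i\leftarrow y_i+p^{2^k}y_{i-2^k}$, for $i\ge 2^k$ and $k=0,\dots,\lfloor\log_2d\rfloor$. These amount to $O(\log b)$ products of $b\times b$ matrices. Strassen's algorithm [5] performs them in $O(b^{2.81})$ operations, whereas every transcendental analytic activation requires $\Omega(b^3)$.

## 4 Conclusions

Finite depth guarantees that a machine can be solved with $d$ evaluations, and no better general guarantee is possible. The one-visit schedule of [19] is optimal for chain machines, up to a constant factor in the number of operations, whenever the features $\varphi$ cost $O(N)$. That schedule can nevertheless be as expensive as the plain iteration, because evaluation benefits from shared weights and the resolvent does not. The backward pass starts with all activations known, so it can retain this benefit.

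Our bounds concern exact computation, with the weights as inputs. They say nothing about fixed precision. They also leave out networks whose own activation is piecewise algebraic, such as ReLU: there, all activations lie in the initial field $K_0$ at a generic point, so a different measure of progress is needed. Finally, Remark 2 gives no explicit order of differentiability, and we do not know whether Theorem 2 holds for $C^1$ instructions.

## References

[1] H. Abelson. Lower bounds on information transfer in distributed computations. *J. ACM*, 27, 1980.

[2] J. Ax. On Schanuel's conjectures. *Ann. of Math.*, 93, 1971.

[3] W. Baur and V. Strassen. The complexity of partial derivatives. *Theoret. Comput. Sci.*, 22, 1983.

[4] V. K. Beloshapka. Analytic complexity of functions of two variables. *Russ. J. Math. Phys.*, 14, 2007.

[5] P. Bürgisser, M. Clausen, and M. A. Shokrollahi. *Algebraic Complexity Theory*. Springer, 1997.

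[6] G. S. Frandsen, J. P. Hansen, and P. B. Miltersen. Lower bounds for dynamic algebraic problems. *Inform. and Comput.*, 171, 2001.

[7] J. von zur Gathen and J. Gerhard. *Modern Computer Algebra*. Cambridge University Press, third edition, 2013.

[8] A. P. L. Hiltgen. Constructions of feebly-one-way families of permutations. In *AUSCRYPT*, 1992.

[9] J.-W. Hong and H. T. Kung. I/O complexity: the red-blue pebble game. In *STOC*, 1981.

[10] E. R. Kolchin. *Differential Algebra and Algebraic Groups*. Academic Press, 1973.

[11] A. N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Dokl. Akad. Nauk SSSR*, 114, 1957.

[12] S. Lang. Hilbert's Nullstellensatz in infinite-dimensional space. *Proc. Amer. Math. Soc.*, 3, 1952.

[13] W. Merrill, H. Jiang, Y. Li, A. Lin, and A. Sabharwal. Why are linear RNNs more parallelizable? arXiv:2603.03612, 2026.

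[14] A. Ostrowski. Über Dirichletsche Reihen und algebraische Differentialgleichungen. *Math. Z.*, 8, 1920.

[15] V. Pan. How can we speed up matrix multiplication? *SIAM Rev.*, 26, 1984.

[16] N. Park, Y. Kim, D. Ahn, T. Kim, and J.-J. Kim. Time-step interleaved weight reuse for LSTM neural network computing. In *ISLPED*, pages 13–18, 2020.

[17] R. Sharipov and A. Sukhov. On CR-mappings between algebraic Cauchy–Riemann manifolds and separate algebraicity for holomorphic functions. *Trans. Amer. Math. Soc.*, 348, 1996.

[18] S. Tewari, A. Kumar, and K. Paul. SACC: split and combine approach to reduce the off-chip memory accesses of LSTM accelerators. In *DATE*, 2022.

[19] P. Vertechi and M. G. Bergomi. Machines of finite depth: towards a formalization of neural networks. arXiv:2204.12786, 2022.

[20] Transformers are hard for machines, not only for circuits. arXiv:2612.33089, 2026.

## A Derivations and Wronskians

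All fields have characteristic zero. A derivation of a field extends uniquely to any algebraic extension. Differentiating the minimal polynomial shows that the derivative of an algebraic element lies in the extension which that element generates.

We also use the growth of the affine Hilbert function. If finitely many elements generate an extension of transcendence degree at most one over a field $K'$, then their monomials of degree at most $e$ span a $K'$-space of dimension $O(e)$.

The next two propositions are standard arguments of differential algebra [10].

**Proposition 6.** *Let $H$ be a field with a set of derivations, and let $k$ be their common kernel. If a subspace $U\subseteq H^\nu$ is stable under these derivations, acting componentwise, then it has a basis in $k^\nu$.*

*Proof.* Take the basis of $U$ in reduced echelon form. A derivative of a basis vector lies in $U$ and vanishes in all pivot positions, so it is zero. ∎

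**Proposition 7.** *Let $v_1,\dots,v_r\in\mathcal O$ have real constant terms. Let $D_1,\dots,D_r$ be vector fields over $\mathbb F$ such that $(D_jv_l)$ is the identity matrix. Then $v_1,\dots,v_r,\sigma(v_1),\dots,\sigma(v_r)$ are algebraically independent over the common kernel of $D_1,\dots,D_r$ in $\mathbb F$.*

*Proof.* Fix $e$, and let $\psi_1,\dots,\psi_\nu$ be the functions $t^\alpha\sigma(t)^\beta$ with $0\le\alpha,\beta\le e$. They are analytic, and linearly independent because $\sigma$ is transcendental. Their Wronskian is therefore a nonzero analytic function, with a nonzero Taylor series at every point. Substituting the nonconstant series $v_l$ into it gives a nonzero element of $\mathcal O$. Hence each matrix
$$W_l=\bigl(\psi_i^{(j)}(v_l)\bigr)_{0\le j<\nu,\ 1\le i\le\nu}$$
is invertible over $\mathbb F$.

For large $e$, any algebraic relation can be written as
$$\sum\gamma_{i_1,\dots,i_r}\,\psi_{i_1}(v_1)\cdots\psi_{i_r}(v_r)=0,$$
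with coefficients killed by all the $D_j$. Apply $D_1^{j_1}\cdots D_r^{j_r}$ for all $0\le j_1,\dots,j_r<\nu$. This gives $(W_1\otimes\dots\otimes W_r)\gamma=0$, so $\gamma=0$. ∎
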